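\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lemma}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uQ}{\underline{\mathcal{Q}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[]{Inexact cuts from non-basic dual solutions in Stochastic Dual Dynamic Programming: a sharp threshold for a finite expected number of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study Inexact Stochastic Dual Dynamic Programming for linear programs (ISDDP-LP) when the approximate dual solutions defining the cuts are feasible but need not be basic. The noise is stagewise independent with finite support, and the stage feasible sets are nonempty and bounded. The method still converges almost surely, up to the sum of the subproblem errors. However, the expected number of iterations needed to approach this accuracy can be infinite. We show this, in exact arithmetic, on a problem with three stages, two scenarios and two state variables. The only inexactness is that the dual solutions of the last stage lie on the central path, for a fixed barrier parameter. We then determine how fast the cuts may grow. Suppose that there are $n\ge2$ state variables and that the slopes computed at iteration $k$ have norm at most $\exp(O(k^\alpha))$. If $\alpha<1/(n-1)$, the number of iterations has finite moments of every order. If $\alpha\ge1/(n-1)$, there are a problem and a choice of approximate dual solutions for which all its moments of positive order are infinite, even if the errors vanish like $1/k$ or like any fixed power of $1/k$.
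\end{abstract}

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{pereira,philpott} solves multistage stochastic linear programs by building cuts for the cost-to-go functions at sampled trial points. A dual solution only has to be feasible to give a valid cut, so the subproblem solver can be stopped early. This was used for two-stage problems by Zakeri, Philpott and Ryan \cite{zakeri}. Guigues \cite{guigues} (see also \cite{guiguessiopt}) extended it to the multistage case under the name ISDDP-LP. He proved convergence for bounded and for vanishing errors, and proposed errors of order $1/k$ at iteration $k$.

In \cite{guigues} the approximate solutions must be \emph{basic}. This keeps the cuts bounded, and it is pointed out there that approximate dual solutions which are merely feasible can be unbounded. The restriction matters in practice. It excludes interior point methods stopped at a given duality gap, whose multipliers can indeed be very large \cite{haeser}.

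The complexity analyses of SDDP that we know also assume or enforce a uniform Lipschitz constant for the cuts \cite{lan,zhangsun,forcier,leclere}. For random sampling, the recent bound of Lecl\`ere \cite{leclere} states that the expected number of iterations with gap above $T\varepsilon$ is $O(T\varepsilon^{-(n+1)})$, where $T$ is the number of stages and $n$ the state dimension. The constant depends on the Lipschitz constant of the cuts.

We ask how far this restriction can be relaxed for linear programs. Our assumptions on the problem are those of \cite{guigues}. Let $N$ be the first iteration at which the gap between the expected cost of the policy and the lower bound is within a given $\tau>0$ of the sum of the subproblem errors. We obtain three results.
\begin{itemize}
\item[(A)] \emph{Central path cuts can give $\E[N]=\infty$.} For every barrier parameter $0<\mu\le1/32$ we give a problem, depending on $\mu$, with three stages, two scenarios and two state variables. All subproblems are solved exactly, except that the dual solution of the last stage is the point of the central path with parameter $\mu$. In exact arithmetic, for $\tau=1/4$,
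\[
\PP(N>K)\ \ge\ \frac{1}{4+K\log_2(8/\mu)}\qquad\text{for all }K\ge1
\]
(Theorem \ref{thm:central}). No adversarial choice is made during the run.
\item[(B)] \emph{Slowly growing cuts are safe.} With any feasible approximate solutions, $N$ is finite almost surely (Theorem \ref{thm:as}). If the slopes at iteration $k$ have norm at most $\exp(O(k^\alpha))$ and $\alpha(n-1)<1$, then $N$ has a stretched exponential tail, hence finite moments of every order (Theorem \ref{thm:moments}).
\item[(C)] \emph{The exponent $1/(n-1)$ is sharp, and the $1/k$ rule does not improve it.} Let $n\ge2$, $\alpha=1/(n-1)$, and let the errors be $\varepsilon/k^d$, for any $0<\varepsilon\le1/4$ and $d\ge0$. There are a three-stage problem and a choice of approximate dual solutions with this growth such that, for $\tau=1/4$, $\E[N^r]=\infty$ for every $r>0$ (Theorem \ref{thm:sharp}). Here the dual solutions are chosen adversarially, but the forward problems are solved exactly and have unique solutions.
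\end{itemize}
Thus, for $n\ge2$, the growth bound $\exp(O(k^\alpha))$ guarantees a finite expected number of iterations if and only if $\alpha<1/(n-1)$. These results do not contradict \cite{guigues}: with basic solutions one can take $\alpha=0$.

Several tools are borrowed. Almost sure convergence is only a preliminary step for us, and we claim no novelty for its two-stage case, for which see \cite{zakeri}. Its proof uses a quantitative form of the upper semicontinuity of convex functions on polytopes \cite{gkr}, and the telescoping of the gap into Bellman residuals from \cite{efroni,leclere}. The slicing argument in Theorem \ref{thm:moments} and the lexicographic countdown in Theorem \ref{thm:sharp} are standard in the study of Dickson's lemma \cite{dickson,figueira}. Thresholds at roots of $k$ for such countdowns are known in logic \cite{omri}.

Section \ref{sec:algo} describes the method. Section \ref{sec:conv} proves (B), Section \ref{sec:central} proves (A), and Section \ref{sec:sharp} proves (C).

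\section{Inexact cuts in SDDP without basic solutions}\label{sec:algo}

\subsection{Problem formulation and assumptions}

Let $x_0$ be given and $\Q_{T+1}\equiv0$. For $t=T,\dots,1$, define
\[
\Q_t(x_{t-1})=\sum_{j=1}^{M_t}p_{tj}\min\bigl\{c_{tj}^Tx_t+\Q_{t+1}(x_t):\ x_t\in X_t(x_{t-1},\xi_{tj})\bigr\},
\]
where
\[
X_t(x_{t-1},\xi_{tj})=\{x_t\ge0:\ A_{tj}x_t+B_{tj}x_{t-1}=b_{tj}\}.
\]
Here $\xi_{tj}=(A_{tj},B_{tj},b_{tj},c_{tj})$ is a realization of the data $\xi_t$ of stage $t$, with probability $p_{tj}>0$, and $M_1=1$. The optimal value is $\Q_1(x_0)$. We call $x_0$ \emph{reachable}, as well as every point of $X_t(x_{t-1},\xi_{tj})$ when $x_{t-1}$ is reachable. We assume:
\begin{itemize}
\item[(H1)] $\xi_2,\dots,\xi_T$ are independent and have finite support.
\item[(H2)] $X_t(x_{t-1},\xi_{tj})$ is nonempty and bounded for all $t,j$ and all reachable $x_{t-1}$.
\end{itemize}
By (H2), the feasible sequences $(x_1,\dots,x_t)$ along a given scenario form a polyhedron without recession directions. So the reachable points of each stage form a finite union of polytopes, on which $\Q_{t+1}$ is bounded.

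\subsection{Algorithm}

The tolerances $\delta_t^k,\varepsilon_t^k\ge0$ are given numbers. After iteration $k$, the function $\Q_t$ is approximated by
\[
\Q_t^k=\max_{0\le i\le k}\C_t^i,\qquad \C_t^i(x)=\theta_t^i+\langle\beta_t^i,x\rangle ,
\]
with all $\C_{T+1}^i$ null. As usual, the initial bound $\C_t^0$ is kept among the cuts, so $\Q_t^k$ is nondecreasing in $k$. We write $\uQ_t^k$ for the function obtained by replacing $\Q_{t+1}$ with $\Q_{t+1}^k$ in the definition of $\Q_t$.

\medskip
\noindent\textbf{Step 1: Initialization.} For $t=2,\dots,T$, choose an affine function $\C_t^0$ with $\C_t^0\le\Q_t$ at reachable points. Set $k=1$.

\medskip
\noindent\textbf{Step 2: Forward pass.} The \emph{policy of iteration $k$} assigns to each node of stage $t$ of the scenario tree a feasible $\delta_t^k$-optimal solution of
\[
\min\{c_{tj}^Tx_t+\Q_{t+1}^{k-1}(x_t):\ x_t\in X_t(x_{t-1},\xi_{tj})\},
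\]
where $\xi_{tj}$ is the data of the node and $x_{t-1}$ is the decision at its parent. Draw a scenario. The decisions $x_1^k,\dots,x_T^k$ of the policy along it are the trial points, and only they are computed.

\medskip
\noindent\textbf{Step 3: Backward pass.} For $t=T,\dots,2$ and each $j$, compute a feasible $\varepsilon_t^k$-optimal solution $(\lambda_j,\nu_j)$ of the dual problem
\[
\max\Bigl\{\lambda^T(b_{tj}-B_{tj}x_{t-1}^k)+\sum_{i=0}^k\nu(i)\theta_{t+1}^i:\ \
A_{tj}^T\lambda\le c_{tj}+\sum_{i=0}^k\nu(i)\beta_{t+1}^i,\ \ \sum_{i=0}^k\nu(i)=1,\ \ \nu\ge0\Bigr\},
\]
and set
\[
\C_t^k(x)=\sum_jp_{tj}\Bigl[\lambda_j^T(b_{tj}-B_{tj}x)+\sum_{i=0}^k\nu_j(i)\theta_{t+1}^i\Bigr].
\]

\medskip
\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 2.

\medskip
This is ISDDP-LP, except that the solutions need not be basic. By duality, at reachable points,
\begin{equation}\label{eq:cut}
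\C_t^k\le\uQ_t^k\le\Q_t,\qquad\text{and}\qquad \C_t^k(x_{t-1}^k)\ge\uQ_t^k(x_{t-1}^k)-\varepsilon_t^k .
\end{equation}
Let $\mathcal F_k$ be generated by the first $k-1$ iterations and by the policy of iteration $k$. We assume:
\begin{itemize}
\item[(H3)] The scenario of iteration $k$ has the law of $(\xi_1,\dots,\xi_T)$ and is independent of $\mathcal F_k$.
\end{itemize}
We say that there are \emph{$n$ state variables} if, for each $t\ge2$, the vectors $B_{tj}x_{t-1}$ and the bound $\C_t^0(x_{t-1})$ depend only on a fixed set of at most $n$ components of $x_{t-1}$. The cuts for $\Q_t$ are then affine functions on $\R^n$.

Let $\mathrm{Ub}^k$ be the expected cost of the policy of iteration $k$, and let $\mathrm{Lb}^k=\uQ_1^{k-1}(x_0)$. Then $\mathrm{Lb}^k\le\Q_1(x_0)\le\mathrm{Ub}^k$. For $\tau>0$ we put
\[
G^k=\mathrm{Ub}^k-\mathrm{Lb}^k,\qquad
e^k=\sum_{t=1}^T\delta_t^k+\sum_{t=2}^T\varepsilon_t^k,\qquad
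N(\tau)=\min\{k\ge1:\ G^k\le e^k+\tau\}.
\]

\section{Convergence analysis}\label{sec:conv}

The first lemma replaces the Lipschitz continuity of the cuts. Vectors of $\mathbb N^n$ are compared componentwise.

\begin{lemma}\label{lem:code}
Let $P\subset\R^n$ be a polytope, $L\le U$ and $\eta>0$. Consider the pairs $(x,\C)$ where $x\in P$ and $\C$ is affine, with $\C\le U$ on $P$ and $\C(x)\ge L$. One can give each pair a colour, from a finite set, and a vector $u\in\mathbb N^n$ such that:
\begin{itemize}
\item[(i)] $\max_iu_i\le\kappa\log(2+\|\nabla\C\|)$, where $\kappa$ does not depend on the pair;
\item[(ii)] if $(x,\C)$ and $(x',\C')$ have the same colour and $u\le u'$, then $\C(x')>\C'(x')-\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\sigma=\eta/(2(U-L+n+1))$. By Carath\'eodory's theorem, $x=\sum_{i=0}^n\pi_iv_i$ is a convex combination of vertices of $P$, possibly repeated, with $\pi_0\ge1/(n+1)$. Let $m\ge0$ be the least integer with
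\[
(1+\sigma)^{-m}\max_P(U-\C)\le\sigma .
\]
For $i=0,\dots,n$, let $u_i$ be the largest integer in $[0,m]$ with $\pi_i\le(1+\sigma)^{-u_i}$. The vector of the pair is $(u_1,\dots,u_n)$, and its colour is
\[
\bigl(v_0,\dots,v_n,\ u_0,\ \lfloor2(\C(x)-L)/\eta\rfloor\bigr).
\]
There are finitely many colours, because $(1+\sigma)^{u_0}\le n+1$ and $L\le\C(x)\le U$. Item (i) follows from $\max_P(U-\C)\le U-L+\|\nabla\C\|\operatorname{diam}P$.

In the situation of (ii), $\pi_i'\le(1+\sigma)^{-u_i}$ for $i=0,\dots,n$. If $u_i<m$, this gives $\pi'_i\le(1+\sigma)\pi_i$. If $u_i=m$, it gives $\pi_i'(U-\C(v_i))\le\sigma$. All the numbers $U-\C(v_i)$ are nonnegative, so
\[
U-\C(x')=\sum_{i=0}^n\pi_i'(U-\C(v_i))\le(1+\sigma)(U-\C(x))+(n+1)\sigma .
\]
Hence $\C(x')\ge\C(x)-\eta/2$. The last entry of the colour gives $\C(x)>\C'(x')-\eta/2$.
\end{proof}

Fix $\tau>0$. Call iteration $k$ \emph{productive} if, for some $t\in\{2,\dots,T\}$,
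\begin{equation}\label{eq:prod}
\C_t^k(x_{t-1}^k)\ge\Q_t^{k-1}(x_{t-1}^k)+\tau/T .
\end{equation}
For each $t$, apply Lemma \ref{lem:code} with the following data: $\eta=\tau/T$; $P$ is the convex hull of the reachable values of the state variables; $L=\min_P\C_t^0$; and $U$ is an upper bound for $\Q_t$ at reachable points. A productive iteration $k$ receives the vector $u^k$ and the colour of the pair $(x_{t-1}^k,\C_t^k)$, for the least $t$ satisfying \eqref{eq:prod}. We include this $t$ in the colour. Let $\Gamma$ be the finite set of colours, and let $p_*>0$ be the smallest probability of a scenario.

\begin{lemma}\label{lem:prod}
Let (H1), (H2), (H3) hold.
\begin{itemize}
\item[(i)] If $j<k$ are productive iterations of the same colour, then $u_i^k<u_i^j$ for some $i$.
\item[(ii)] On the event $\{G^k>e^k+\tau\}$ we have $\PP(k\text{ is productive}\mid\mathcal F_k)\ge p_*$.
\end{itemize}
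\end{lemma}

\begin{proof}
(i) Otherwise $u^j\le u^k$, and Lemma \ref{lem:code}(ii) gives
\[
\Q_t^{k-1}(x_{t-1}^k)\ge\C_t^j(x_{t-1}^k)>\C_t^k(x_{t-1}^k)-\tau/T .
\]
This contradicts \eqref{eq:prod}.

(ii) Write $\E_k=\E[\,\cdot\mid\mathcal F_k]$, and let $c_t$ be the cost vector of stage $t$ in the scenario of iteration $k$. By Step 2, (H1) and (H3),
\[
\E_k\bigl[c_t^Tx_t^k+\Q_{t+1}^{k-1}(x_t^k)\bigr]\le\E_k\bigl[\uQ_t^{k-1}(x_{t-1}^k)\bigr]+\delta_t^k .
\]
Summing over $t$ gives
\[
G^k\le\sum_{t=1}^T\delta_t^k+\sum_{t=2}^T\E_k\bigl[\uQ_t^{k-1}(x_{t-1}^k)-\Q_t^{k-1}(x_{t-1}^k)\bigr].
\]
Suppose $G^k>e^k+\tau$. Then there are $t\ge2$ and a node of stage $t-1$ whose decision $x$ satisfies
\[
\uQ_t^{k-1}(x)-\Q_t^{k-1}(x)>\varepsilon_t^k+\tau/T .
\]
The scenario passes through this node with probability at least $p_*$. In that case \eqref{eq:prod} follows from \eqref{eq:cut} and $\uQ_t^k\ge\uQ_t^{k-1}$.
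\end{proof}

\begin{thm}[Convergence with arbitrary feasible solutions]\label{thm:as}
Let (H1), (H2), (H3) hold. Then almost surely
\[
\varlimsup_{k\to+\infty}(G^k-e^k)\le0 .
\]
In particular, $N(\tau)$ is almost surely finite for every $\tau>0$.
\end{thm}

\begin{proof}
Fix $\tau>0$. By Dickson's lemma \cite{dickson}, every infinite sequence in $\mathbb N^n$ has two terms $u^j\le u^k$ with $j<k$. By Lemma \ref{lem:prod}(i), there are therefore finitely many productive iterations. L\'evy's conditional Borel--Cantelli lemma \cite[Theorem 12.15]{williams} then gives $\sum_k\PP(k\text{ is productive}\mid\mathcal F_k)<\infty$ almost surely. By Lemma \ref{lem:prod}(ii), almost surely $G^k>e^k+\tau$ for finitely many $k$ only. Let $\tau$ tend to $0$ along a sequence.
\end{proof}

For errors bounded by $\bar\delta$ and $\bar\varepsilon$, the limiting gap is thus at most $T\bar\delta+(T-1)\bar\varepsilon$. For Lipschitz cuts this linear accumulation is known; see \cite{forcier,leclere}.

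We now bound the growth of the slopes:
\begin{itemize}
\item[(G$_\alpha$)] There is a constant $\Lambda$ such that almost surely $\log(2+\|\beta_t^k\|)\le\Lambda k^\alpha$ for all $t$ and all $k\ge1$.
\end{itemize}

\begin{thm}[Finite moments for slowly growing cuts]\label{thm:moments}
Let (H1), (H2), (H3) hold, with $n\ge1$ state variables. Assume (G$_\alpha$), where $\alpha\ge0$ and $\alpha(n-1)<1$. For every $\tau>0$ there are $C,c,\zeta>0$ such that
\[
\PP(N(\tau)>K)\le C\exp(-cK^\zeta)\qquad\text{for all }K\ge1 .
\]
In particular, all moments of $N(\tau)$ are finite. If $\alpha\le1/n$, one can take $\zeta=1$.
\end{thm}

\begin{proof}
Write $N=N(\tau)$. The constants below depend only on the problem, the initial bounds, $\tau$, $\alpha$ and $\Lambda$. By Lemma \ref{lem:code}(i), there is $M\ge1$ such that the entries of $u^k$ are at most $Mk^\alpha$.

Call the first productive iteration of a colour an \emph{opening}. Suppose that a colour is opened at iteration $k$. By Lemma \ref{lem:prod}(i), the later vectors of this colour are distinct, and each has an entry smaller than $Mk^\alpha$. Up to iteration $K$, the colour is therefore used at most
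\[
1+nMk^\alpha(MK^\alpha+1)^{n-1}
\]
times. So, if $k$ is the last opening not after $K$,
\begin{equation}\label{eq:count}
\#\{\text{productive iterations}\le K\}\le C_1k^\alpha K^{\alpha(n-1)} .
\end{equation}

Let $\chi_k=1$ if $k$ is productive or $k\ge N$, and $\chi_k=0$ otherwise. The event $\{k\ge N\}$ belongs to $\mathcal F_k$, so Lemma \ref{lem:prod}(ii) gives $\E[\chi_k\mid\mathcal F_k]\ge p_*$. For an integer $s\ge1$, let
\[
E_s=\Bigl\{\textstyle\sum_{k\le K}\chi_k\ge p_*K/2\ \text{ for all }K\ge s\Bigr\}.
\]
The Azuma--Hoeffding inequality and a union bound give
\[
\PP(E_s^c)\le\sum_{K\ge s}e^{-p_*^2K/8}\le C_2e^{-p_*^2s/8}.
\]

Put $q=\max\{1,\alpha/(1-\alpha(n-1))\}$. On $E_s$, for $s\le K<N$, the left side of \eqref{eq:count} is at least $p_*K/2$. Hence
\begin{equation}\label{eq:jump}
K\le C_3k^q,\qquad\text{where $k$ is the last opening not after $K$.}
\end{equation}
Suppose that $E_s$ holds and $s<N<\infty$. Let $k_1<\dots<k_m$ be the openings before $N$, and put $k_{m+1}=N$. Then $1\le m\le|\Gamma|$ and $k_1\le s$. For each $i\le m$, either $k_{i+1}\le s$, or \eqref{eq:jump} applies to $K=k_{i+1}-1$. In both cases
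\[
k_{i+1}\le(C_3+1)\max\{s,k_i\}^q .
\]
Iterating gives $N\le C_4s^{1/\zeta}$ with $\zeta=q^{-|\Gamma|}$ and $C_4\ge1$. Since $N$ is almost surely finite,
\[
\PP(N>C_4s^{1/\zeta})\le C_2e^{-p_*^2s/8},
\]
which proves the bound. Finally, $q=1$ when $\alpha\le1/n$.
\end{proof}

\begin{rem}[Choice of the dual solutions]\label{rem:safe}
{\rm Condition (G$_\alpha$) is easy to enforce when the matrices $A_{tj}$ have full row rank. Accept an approximate dual solution if $\|\lambda_j\|\le\exp(k^\alpha)$, and otherwise compute a basic $\varepsilon_t^k$-optimal one. If $(\lambda,\nu)$ is basic, then $\lambda$ is a vertex of $\{\lambda: A_{tj}^T\lambda\le c_{tj}+\sum_i\nu(i)\beta_{t+1}^i\}$. Hence $\|\lambda\|\le C(1+\max_{i\le k}\|\beta_{t+1}^i\|)$ for a constant $C$, and (G$_\alpha$) follows by backward induction on $t$. The same argument gives (G$_0$) when all dual solutions are basic.}
\end{rem}

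\section{Cuts computed on the central path}\label{sec:central}

For a linear program $\min\{c^Tw:Aw=b,\ w\ge0\}$, the point of the central path with parameter $\mu>0$ is defined by
\[
Aw=b,\qquad w>0,\qquad w_i(c-A^T\lambda)_i=\mu\quad\text{for all }i .
\]
Its dual part $\lambda$ is feasible, and its duality gap is $\mu$ times the number of variables.

In this section and the next, $T=3$ and only the second stage is random. It has two equally likely realizations, called \emph{idle} and \emph{active}. We give an iteration the name of the realization drawn. Inequality constraints are put in standard form with slack variables. The costs of stages 2 and 3 are nonnegative and the initial bounds are $\C_2^0=\C_3^0=0$. By \eqref{eq:cut} and monotonicity, it follows that
\begin{equation}\label{eq:sub}
\Q_2^k\le\uQ_2^k\qquad\text{at reachable points, for all }k\ge0 .
\end{equation}

\subsection{The problem}

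Let $0<\mu\le1/32$ and $a=7\mu/2$.
\begin{itemize}
\item Stage 1 chooses $z\in[0,1/4]$, at cost $-z/8$.
\item Stage 2 chooses $(v,y)$. In the idle case, $v=z$ and $y=1-\mu/2$, at no cost. In the active case, $v=0$ and $z\le y\le1/2$, at cost $y/2$.
\item Stage 3 chooses $w\in\R^4_+$ with $w=b(v,y):=(1+v,\,1-v,\,y,\,1-y)$, at cost $aw_1+w_4$.
\end{itemize}
Assumptions (H1) and (H2) hold, there are two state variables, and
\[
\Q_3(v,y)=a(1+v)+1-y .
\]
The dual of stage 3 has a single vertex, and the corresponding cut is $\Q_3$ itself. At a trial point $(\bar v,\bar y)$ with $b(\bar v,\bar y)>0$, the central path gives instead the cut
\begin{equation}\label{eq:central}
\C(v,y)=\Q_3(v,y)-\mu\sum_{i=1}^4\frac{b_i(v,y)}{b_i(\bar v,\bar y)} .
\end{equation}
Its error at the trial point is $4\mu$.

\subsection{Number of iterations}

The mechanism is the following. While the iterations are idle, $z$ tends to $0$ quadratically. If the first active iteration is $s$, its trial point is therefore within $2^{-2^s}$ of the boundary $y=0$. The cut computed there is very steep, and the later trial points move away from the boundary by at most a constant factor per iteration. An event of probability $2^{-s}$ thus costs about $2^s$ iterations.

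\begin{thm}[Infinite expectation with central path cuts]\label{thm:central}
Apply ISDDP-LP to the problem above under (H3). Use the cuts \eqref{eq:central} at stage 3, and any optimal solutions for all the other subproblems, so that $e^k=4\mu$. Then the central path exists at every trial point, and
\[
\PP\bigl(N(1/4)>K\bigr)\ge\frac1{4+K\log_2(8/\mu)}\qquad\text{for all }K\ge1 .
\]
In particular, $N(1/4)$ is almost surely finite and $\E[N(1/4)]=\infty$.
\end{thm}

\begin{proof}
Let $z_k$ be the first-stage decision of iteration $k$. Let $y_k$ be the decision of its policy in the active case, whether or not this case is drawn.

\emph{The cuts for $\Q_3$.} An idle iteration $j$ has trial point $(z_j,1-\mu/2)$, where $b>0$. Since $a+\mu/2=4\mu$, its cut satisfies
\begin{equation}\label{eq:ell}
\C_3^j(z,1-\mu/2)=\ell_j(z):=az+\frac{2\mu z_j(z-z_j)}{1-z_j^2}.
\end{equation}
For $0\le y\le1/2$, keeping only the term $i=4$ in \eqref{eq:central} gives $\C_3^j(0,y)\le a-(1-y)<0$. So idle cuts play no role in the active problem.

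An active iteration $j$ with $y_j>0$ gives
\[
\C_3^j(0,y)=\Bigl(1+a-2\mu-\frac\mu{1-y_j}\Bigr)-\Bigl(1+\frac\mu{y_j}-\frac\mu{1-y_j}\Bigr)y .
\]
Since $y_j\le1/2$, the first bracket lies in $(0,2]$ and the second is at least $\max\{1,\mu/y_j\}$. This function of $y$ therefore has slope at most $-1$ and a root in $(0,2y_j/\mu]$. Moreover, by \eqref{eq:central},
\begin{equation}\label{eq:cross}
\C_3^j(0,1-\mu/2)\le2\mu-\frac{\mu(1-\mu/2)}{y_j}<0\qquad\text{if }y_j\le1/4 .
\end{equation}
Let $r_k$ be the largest root of the active cuts computed before iteration $k$, with $r_k=0$ if there is none. The active objective $y/2+\Q_3^{k-1}(0,y)$ decreases strictly up to $r_k$ and increases strictly afterwards. Hence
\begin{equation}\label{eq:y}
y_k=\min\{1/2,\ \max\{z_k,r_k\}\}.
\end{equation}

\emph{Before the first active iteration.} We have $z_1=1/4$. Suppose that iterations $1,\dots,k$ are idle and that $z_1>\dots>z_k>0$. By \eqref{eq:ell}, $\ell_k(z_k)=az_k$, which is larger than $0$ and than $\ell_j(z_k)$ for $j<k$. So, near $z_k$, the second-stage value with $\Q_3^k$ is $\ell_k(z)$ in the idle case and $z/2$ in the active case. Any optimal dual solutions therefore give the cut
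\[
\C_2^k(z)=\frac{\ell_k(z)}2+\frac z4=m_kz-\frac{\mu z_k^2}{1-z_k^2},\qquad
m_k=\frac14+\frac a2+\frac{\mu z_k}{1-z_k^2}\ge\frac14 .
\]
Its root is positive and at most $\frac{64}{15}\mu z_k^2\le z_k^2$. By induction, it is the smallest of the roots of $\C_2^1,\dots,\C_2^k$. The first-stage objective $-z/8+\max\{0,\C_2^1(z),\dots,\C_2^k(z)\}$ has slope $-1/8$ to the left of this root, and slope at least $1/8$ to its right. So the root is $z_{k+1}$.

Let $s$ be the first active iteration. We have shown that
\begin{equation}\label{eq:clock}
0<z_s\le2^{-2^s},\qquad\text{and, if $s\ge2$,}\qquad \C_2^{s-1}(z)\ge\frac{z-z_s}4\quad\text{for }z\ge z_s .
\end{equation}
By \eqref{eq:y}, $y_s=z_s>0$. Then $r_k>0$, and so $y_k>0$, for all $k>s$. The central path thus exists at every trial point.

\emph{From the first active iteration on.} Let $s\ge2$, and put $\omega_k=\max\{z_s,r_k\}$ for $k\ge s$. Suppose that $\omega_k\le1/16$ and that $y_j\le1/4$ for all $j<k$. By \eqref{eq:ell} and \eqref{eq:cross}, $\Q_3^{k-1}(0,1-\mu/2)=0$. Also $\Q_3^{k-1}(0,r_k)=0$. Evaluating the first-stage objective at $z=0$ and using \eqref{eq:sub}, we get
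\begin{equation}\label{eq:lb}
\mathrm{Lb}^k\le\uQ_2^{k-1}(0)\le r_k/4 .
\end{equation}
On the other hand, if $z_k\ge z_s$, then \eqref{eq:clock} gives
\[
\mathrm{Lb}^k=-\frac{z_k}8+\Q_2^{k-1}(z_k)\ge\frac{z_k}8-\frac{z_s}4 .
\]
In all cases $z_k\le2(r_k+z_s)\le4\omega_k$. By \eqref{eq:y} and the bound on the roots,
\[
y_k\le4\omega_k\le1/4,\qquad \omega_{k+1}\le(8/\mu)\,\omega_k .
\]
Since $\omega_s=z_s$, induction shows that $y_k\le1/4$ and $\mathrm{Lb}^k\le1/64$ for every $k\ge s$ with
\begin{equation}\label{eq:range}
(8/\mu)^{k-s}\,2^{-2^s}\le1/16 .
\end{equation}
These two bounds also hold for $k<s$, where $y_k=z_k$ and \eqref{eq:lb} holds with $r_k=0$. At all these iterations,
\[
\mathrm{Ub}^k\ge-\frac1{32}+\frac12\Bigl(1-\frac{y_k}2\Bigr)\ge\frac{13}{32},
\qquad\text{so}\qquad G^k\ge\frac{25}{64}>4\mu+\frac14 .
\]

\emph{The tail.} Let $s_0$ be the least integer with $2^{s_0}\ge4+K\log_2(8/\mu)$. If $s\ge s_0$, then \eqref{eq:range} holds for all $s\le k\le K$, so $N(1/4)>K$. Finally,
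\[
\PP(s\ge s_0)=2^{1-s_0}>\frac1{4+K\log_2(8/\mu)} .
\]
Summing over $K$ gives $\E[N(1/4)]=\infty$. Almost sure finiteness is Theorem \ref{thm:as}.
\end{proof}

\begin{rem}
{\rm The optimal value of this problem is at least $11/32$, while $\mathrm{Lb}^k\le1/64$ during the iterations counted above. So the lower bound itself is slow. The example needs exact arithmetic, since $z_k$ has at least $2^k$ binary digits. In the next section the slopes are only of size $\exp(O(k^{1/(n-1)}))$.}
\end{rem}

\section{Sharpness of the growth condition}\label{sec:sharp}

\subsection{A counter made of cuts}

Let $n\ge2$ and $0<\rho\le1/(4n)$. A \emph{word} is a nondecreasing sequence $u=(u_1,\dots,u_r)$ of integers at least $2$, with $0\le r\le n$. For a nonempty word, put
\[
f_u(x)=\rho^{-u_r}x_r+\sum_{i<r}\rho^{1-u_i}x_i,\qquad x\in\R^n_+ .
\]
Let $g_u$ be the maximum of $0$ and of the functions $1-f_v$, where $v$ ranges over the nonempty prefixes of $u$. Define $x(u)\in\R_+^n$ by
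\[
x(u)_i=(1-\rho)^{i-1}\rho^{u_i}\quad(i\le r),\qquad x(u)_i=0\quad(i>r).
\]
A word $u'$ is a \emph{successor} of $u$ if it is obtained in one of two ways: by appending one entry to $u$, or by keeping a nonempty prefix of $u$ and lowering its last entry by one.

\begin{lemma}\label{lem:counter}
Let $u$ be a word.
\begin{itemize}
\item[(i)] For $D\ge1$, the point $x(u)$ is the unique minimizer of $\sum_ix_i+Dg_u(x)$ on $\R^n_+$, and $g_u(x(u))=0$.
\item[(ii)] If $u'$ is a successor of $u$, then $f_{u'}(x(u))\le n\rho$, and $\max\{g_u,1-f_{u'}\}=g_{u'}$ on $\R^n_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f_l=f_{(u_1,\dots,u_l)}$ for $1\le l\le r$.

(i) We have
\[
f_l(x(u))=(1-\rho)^{l-1}+\rho\sum_{i<l}(1-\rho)^{i-1}=1,
\]
so $g_u(x(u))=0$. Define $Y_r,\dots,Y_1$ by
\[
Y_i=1-\sum_{l=i+1}^r\rho^{1+u_l-u_i}Y_l .
\]
Since $u$ is nondecreasing, backward induction gives $1-n\rho\le Y_i\le1$. The weights $\pi_l=\rho^{u_l}Y_l$ are positive, their sum is less than $1$, and $\sum_l\pi_lf_l(x)=\sum_{i\le r}x_i$. Hence
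\[
\sum_ix_i+Dg_u(x)\ \ge\ \sum_ix_i+\sum_l\pi_l(1-f_l(x))\ =\ \sum_l\pi_l+\sum_{i>r}x_i\ \ge\ \sum_l\pi_l .
\]
Equality holds throughout exactly when $f_l(x)=1$ for all $l\le r$ and $x_i=0$ for all $i>r$. This triangular system has the single solution $x(u)$.

(ii) If an entry is appended, then $f_{u'}(x(u))=\sum_{i\le r}\rho^{1-u_i}x(u)_i\le n\rho$, and the identity for $g_{u'}$ holds by definition. If entry $l$ is lowered, then $f_{u'}(x)=\sum_{i\le l}\rho^{1-u_i}x_i$. This is at most $n\rho$ at $x(u)$. It is also at most $f_{l'}(x)$ for every $l'\ge l$, so the functions $1-f_{l'}$ with $l'\ge l$ become redundant.
\end{proof}

\subsection{The problem}

Stage 1 has a single feasible decision and no cost. Stage 2 chooses $x\in\R^n$ at cost $\sum_ix_i$. In the idle case $x=(0,1,0,\dots,0)$. In the active case
\[
x\in X:=[0,1]\times[0,1/2]^{n-1}.
\]
Stage 3 chooses $w,w'\in\R^n_+$ and $y\in\R^3_+$, at cost $3y_1+3y_2+2y_3$, subject to
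\[
w_i=x_i,\quad w_i'=1-x_i\quad(1\le i\le n),\qquad y_1-y_2=2x_1-1,\qquad y_1+y_2+y_3=1 .
\]
Assumptions (H1) and (H2) hold, and there are $n$ state variables. On $[0,1]^n$,
\[
\Q_3=\max\{\ell_-,\ell_+\},\qquad \ell_-(x)=3-2x_1,\qquad\ell_+(x)=1+2x_1 .
\]
Give the last two constraints the multipliers $\pm1$ and $2$, and the others arbitrary nonpositive multipliers. These are feasible dual solutions, and they produce all the cuts
\begin{equation}\label{eq:dual}
\ell_\pm(x)-\sum_i\pi_ix_i-\sum_i\pi_i'(1-x_i),\qquad\pi,\pi'\ge0 .
\end{equation}

\subsection{Number of iterations}

We run the counter twice, first near $x_1=0$ and then near $x_1=1$. Each run turns its starting time into the exponential of a power of that time.

\begin{thm}[No finite moment at the critical growth]\label{thm:sharp}
Let $n\ge2$, $\alpha=1/(n-1)$, $0<\varepsilon\le1/4$ and $d\ge0$. Put $\gamma=\alpha/(n+2)$. For the problem above, under (H3), there is a deterministic rule for choosing the dual solutions of stage 3, using only the past of the run, with the following properties.
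\begin{itemize}
\item[(i)] The dual solution chosen at iteration $k$ is feasible and $\varepsilon/k^d$-optimal, and (G$_\alpha$) holds. All the other subproblems are solved exactly, so $e^k=\varepsilon/k^d$.
\item[(ii)] For all sufficiently large integers $s$,
\[
\PP\Bigl(N(1/4)>\exp\bigl(\exp(\gamma s^\gamma)\bigr)\Bigr)\ge2^{1-s}.
\]
In particular, $\E[N(1/4)^r]=\infty$ for every $r>0$.
\end{itemize}
\end{thm}

\begin{proof}
At an idle iteration, the rule returns $\ell_-(x)-6(1-x_2)$. This cut has the form \eqref{eq:dual} and is exact at the trial point. It is nonpositive on $X$, so it plays no role in the active problem. The active iterations are divided into two consecutive \emph{blocks}. Each block has its own value of $\rho$ and a current word $u$, initially empty.

\emph{First block.} We maintain $\Q_3^{k-1}=3g_u$ on $X$. By Lemma \ref{lem:counter}(i), the unique active decision is $x=x(u)$, whose coordinates are at most $\rho^2$. To pass to a successor $u'$, the rule returns
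\[
3(1-f_{u'}(x))=\ell_-(x)-\bigl(3f_{u'}(x)-2x_1\bigr).
\]
The coefficient of $x_1$ in $f_{u'}$ is at least $1/\rho\ge2$, so this cut has the form \eqref{eq:dual}. By Lemma \ref{lem:counter}(ii), its error at $x(u)$ is at most $3n\rho$, and the new approximation is $3g_{u'}$ on $X$. To \emph{close} the block, the rule returns $\ell_-$, which is exact at $x(u)$. This cut dominates all the earlier ones on $X$, including the initial bound.

\emph{Second block.} Put $\tilde x=(1-x_1,x_2,\dots,x_n)$. We maintain $\Q_3^{k-1}(x)=\ell_-(x)+2g_u(\tilde x)$ on $X$. The active objective is then
\[
2+\sum_i\tilde x_i+2g_u(\tilde x),
\]
so the unique active decision is given by $\tilde x=x(u)$. To pass to a successor $u'$, the rule returns
\[
\ell_-(x)+2(1-f_{u'}(\tilde x))=\ell_+(x)-\bigl(2f_{u'}(\tilde x)-4\tilde x_1\bigr).
\]
This cut has the form \eqref{eq:dual}, its error is at most $2n\rho$, and it replaces $g_u$ with $g_{u'}$. The block is closed with the exact cut $\ell_+$. At later active iterations the rule returns whichever of $\ell_-,\ell_+$ is exact.

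\emph{The gap.} Let $x$ be the active decision of the policy of iteration $k$. Stage 1 is trivial, so \eqref{eq:sub} gives
\[
G^k\ge\tfrac12\bigl(\Q_3(x)-\Q_3^{k-1}(x)\bigr).
\]
The difference in brackets is $3-2x_1>1$ in the first block and $2-4\tilde x_1>1$ in the second. Hence
\begin{equation}\label{eq:gap}
G^k>1/2\ge e^k+1/4\qquad\text{until the second block is closed.}
\end{equation}

\emph{The words of a block.} Let $k$ be the first active iteration of the block. If $k$ is below a constant $k_0$, fixed below, the block is closed at once. Otherwise, put
\[
K=\lceil\exp(k^\gamma)\rceil,\qquad H=\lceil\log_2(4nK^d/\varepsilon)\rceil,\qquad\rho=2^{-H},\qquad b(j)=\lfloor j^\alpha/H\rfloor .
\]
Then $\rho\le1/(4n)$, and $3n\rho\le\varepsilon/j^d$ for all $j\le K$. Also $H\le Ck^\gamma$, where $C$ depends only on $n,d,\varepsilon$. We take $k_0$ so large that $K\ge k$ and $b(k)\ge1$ for $k\ge k_0$.

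At iteration $k$ the rule passes from the empty word to $(2b(k))$. It then performs one \emph{round} for each $m=2b(k),\dots,b(k)+1$, making one move per active iteration. Round $m$ starts from the word $(m)$, produced at some iteration $j\ge k$. By appending and lowering entries, it visits in decreasing lexicographic order all the sequences
\[
(m,u_2,\dots,u_n),\qquad i\,b(j)<u_i\le(i+1)\,b(j)\quad(2\le i\le n).
\]
These are words, because $2\le m\le2b(j)$. If the round is not the last one, the rule then passes to the word $(m-1)$. The rounds are interrupted at the first active iteration after $K$, where the block is closed.

We check that the words do not run out by iteration $K$. Without the interruption, a round starting at iteration $j$ would last at least
\[
b(j)^{n-1}\ge\Bigl(\frac{j^\alpha}{2H}\Bigr)^{n-1}=\frac{j}{(2H)^{n-1}}
\]
iterations. There are $b(k)\ge k^\alpha/(2H)$ rounds. So the last word would be produced at an iteration $J$ with
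\[
\log J\ \ge\ b(k)\log\bigl(1+(2H)^{1-n}\bigr)\ \ge\ \frac{k^\alpha}{2(2H)^n}\ \ge\ \frac{k^{2\gamma}}{2(2C)^n},
\]
where we used $\alpha-n\gamma=2\gamma$. For $k_0$ large enough this gives $J>K$, as required.

\emph{Proof of (i).} The inexact cuts of a block are computed at iterations $j\le K$, so their errors are at most $3n\rho\le\varepsilon/j^d$. A word produced at iteration $j$ has entries at most $(n+1)b(j)$. The coefficients of the corresponding form $f_{u'}$ are therefore at most $2^{(n+1)j^\alpha}$. The other cuts for $\Q_3$ have bounded slopes, and the cuts for $\Q_2$ are constant. So (G$_\alpha$) holds.

\emph{Proof of (ii).} Let $s\ge k_0$. With probability $2^{1-s}$, the first $s-1$ iterations are idle. The first block is then closed after iteration $\exp(s^\gamma)$. The second block starts later still, so it is closed after iteration
\[
\exp\bigl((\exp(s^\gamma))^\gamma\bigr)=\exp\bigl(\exp(\gamma s^\gamma)\bigr).
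\]
The tail bound follows from \eqref{eq:gap}. Finally, for every $r>0$,
\[
\E[N(1/4)^r]\ge2^{1-s}\exp\bigl(r\exp(\gamma s^\gamma)\bigr),
\]
and the right side tends to infinity with $s$.
\end{proof}

\begin{rem}
{\rm Condition (G$_\alpha$) becomes weaker as $\alpha$ increases, so Theorem \ref{thm:sharp} covers every $\alpha\ge1/(n-1)$. The case $d=0$ is that of constant errors. The case $d=1$ is the decay proposed in \cite{guigues}, with an arbitrarily small constant $\varepsilon$.}
\end{rem}

\section{Conclusion}

Basic solutions are not needed for the almost sure convergence of ISDDP-LP. Without some control on the dual solutions, however, the expected number of iterations can be infinite, even for exact central path cuts on a problem with two state variables. With $n\ge2$ state variables, slopes of size $\exp(O(k^\alpha))$ guarantee finite moments exactly when $\alpha<1/(n-1)$. Errors that vanish like a power of $1/k$ do not move this threshold. Remark \ref{rem:safe} gives a simple safeguard that keeps the method below it.

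Two questions remain open. The first is whether errors that vanish faster than every power of $1/k$, for instance geometrically, raise the threshold. The second is whether the expectation can be infinite for exact central path cuts when the barrier parameter decreases like $1/k$.

\end{document}
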